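# An Exact Midpower Lemma for Quadratic Distance Goodness-of-Fit Tests

Claude

*Autonomous unpublished manuscript*

The midpower lemma of Lindsay, Markatou, and Ray identifies the kernel that maximizes an averaged noncentrality index, which is a surrogate for power. This article proves the corresponding theorem for true power, with every measurable kernel and every critical value admitted as a competitor. We assume bounded likelihood ratios and conditions that make the midpower statistic asymptotically normal. Every kernel test is then asymptotically dominated by the midpower kernel of a reweighted prior. For symmetric families of alternatives, the midpower kernel itself maximizes average power at all levels $\alpha\ge\Phi(-2)\approx0.0228$, and this cutoff is sharp. We also show that the index determines the sample size needed by the best kernel, and that it can fail to do so when likelihood ratios are unbounded. As an application, we find the exact power envelope of kernel tests of multivariate normality against mixture alternatives.

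KEY WORDS: Complete class; High-dimensional testing; Noncentrality index; Power envelope; $U$-statistic.

## 1. INTRODUCTION

A quadratic distance test is determined by its kernel, and the kernel is usually chosen by maximizing the ratio of a mean to a standard deviation. Lindsay, Markatou, and Ray (2014), hereafter LMR, solved this maximization for an arbitrary weighted family of alternatives. Their *midpower lemma* does not say which kernel rejects most often. Two moments need not describe the distribution of a competing statistic, and a competitor need not have moments at all.

This article closes that gap. In Section 2 we show that every kernel test behaves like a quadratic test in a Gaussian shift model. Section 3 contains the main result, an *exact midpower lemma*, which gives a complete class of kernels and says when the kernel of LMR is the most powerful one. Section 4 characterizes the required sample size. On the applied side, Section 5 computes the best power that any kernel can attain in two problems of testing normality in high dimensions.

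We begin with the class of tests. Let $X_1,\dots,X_n$ be a random sample from a standard Borel space, and let $G$ be the null distribution.

*Definition 1.* A *kernel test* rejects when $\sum_{i<j}K(X_i,X_j)>t$, where $K$ is any real symmetric measurable function and $t$ is any constant.

Sums $\sum_i\ell(X_i)$ can be absorbed into $K$. The definition therefore covers both the $U$-statistic and the $V$-statistic forms of every quadratic distance.

Let $\{F_\theta\}$ be a family of alternatives with prior $W$ and jointly measurable likelihood ratios $f_\theta=dF_\theta/dG=1+h_\theta$. We write $E_W$ for the prior mean, $\beta(\theta)$ for the power of a test, and $\beta(0)$ for its size. The norm $\|\cdot\|_p$ is that of $L^p(G)$ or $L^p(G\otimes G)$, with $p=2$ when omitted. A kernel is identified with its integral operator, whose operator norm is $\|\cdot\|_{\rm op}$. A function or kernel is *centered* if it has $G$-mean zero in each argument. For centered $K$ put

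$$\mathrm{NCI}_K(\theta)=\frac{n\langle h_\theta,Kh_\theta\rangle}{\sqrt2\,\|K\|},\qquad B(x,y)=E_W[h_\theta(x)h_\theta(y)],\qquad \tau=\frac{n\|B\|}{\sqrt2}.$$

The midpower lemma states that $E_W\mathrm{NCI}_K\le\tau$, with equality for $K=B$.

Earlier work falls into three groups. The first optimizes ratios of moments. It includes the deflection criterion of Baker (1966), the kernel selection rule of Sutherland et al. (2017), and the low-degree likelihood ratio, whose pairwise term is $B$ (Kunisky, Wein, and Bandeira 2019; Brennan et al. 2021).

The second studies the power of particular quadratic tests. Gregory (1980) compared tests with weighted chi-squared limits. Ingster and Suslina (2003), Comminges and Dalalyan (2013), Balasubramanian, Li, and Yuan (2021), and Hagrass, Sriperumbudur, and Li (2024) proved minimax optimality by matching a lower bound valid for all tests. That method is unavailable when other tests are much better than kernel tests, as happens in our examples.

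The third group, which is the closest, bounds the true power of a restricted class of tests. Diakonikolas et al. (2025) and Wan et al. (2026) treated thresholded polynomials in the hidden-direction problem below. Hsieh et al. (2026) derived bounds for several classes of tests from low-degree bounds, and Moitra and Wein (2023) derived an exact error curve for the spiked Wigner model from a conjecture. We know of no earlier determination of the power envelope of all measurable kernels when it lies below the Neyman–Pearson envelope.

*Example 1.* Let $G=N(0,I_d)$, and let $F_*\ne N(0,1)$ be a univariate law whose likelihood ratio $1+h_*$ with respect to $N(0,1)$ is bounded. The mixtures used by LMR,

$$\tfrac12N(a,1-a^2)+\tfrac12N(-a,1-a^2)\quad\text{and}\quad\tfrac34N(a,1-3a^2)+\tfrac14N(-3a,1-3a^2),$$

have this property. Under the *coordinate alternatives*, the coordinates are independent, an unknown set $\theta$ of $m$ of them follow $F_*$, and the others are standard normal. Under the *hidden-direction alternatives*, $h_\theta(x)=h_*(\theta^Tx)$ for an unknown unit vector $\theta$. In both cases $W$ is uniform.

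## 2. KERNEL TESTS AND THEIR GAUSSIAN COUNTERPARTS

### 2.1 Conditions and Basic Inequalities

The sample space, $G$, the alternatives, and $W$ may all change as $n\to\infty$. Our conditions concern the testing problem only, and place no restriction on competing kernels.

- **(C1)** $f_\theta\le\kappa$ for a constant $\kappa$.
- **(C2)** $\tau=O(1)$ and $\omega:=n^2\|B\|_4^4\to0$.

The second part of (C2) is a Lyapunov condition on the summands $B(X_i,X_j)$. We write $C$ for constants depending only on $\kappa$ and $\sup_n\tau$, and $o_W(1)$ for terms that tend to zero in $W$-probability. Adding the null to $W$ as an atom of mass $1/2$ merely halves $B$. The results of this section therefore also hold at the null.

For a bounded weight $s(\theta)$, let $B_s=E_W[s(\theta)\,h_\theta\otimes h_\theta]$. If $|s|\le1$, $p\in\{2,4\}$, and the $\theta_i$ are independent draws from $W$, then

$$\|B_s\|_p^p=E\Big[s(\theta_1)\cdots s(\theta_p)\Big(\int h_{\theta_1}\cdots h_{\theta_p}\,dG\Big)^2\Big]\le\|B\|_p^p.\tag{1}$$

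For a function $g$ and a symmetric kernel $A$, Hölder's inequality gives

$$E_W\langle g,h_\theta\rangle^2=\langle g,Bg\rangle\le\min\{\|B\|_{\rm op}\|g\|^2,\ \omega^{1/4}n^{-1/2}\|g\|_{4/3}^2\},\tag{2}$$

$$E_W|\langle h_\theta,Ah_\theta\rangle|\le\min\{\|B\|\,\|A\|,\ \omega^{1/4}n^{-1/2}\|A\|_{4/3}\},\tag{3}$$

$$E_W\|Ah_\theta\|^2=\operatorname{tr}(ABA)\le\|A\|_{\rm op}\|A\|\,\|B\|.\tag{4}$$

For (3), apply (1) with $s$ equal to the sign of $\langle h_\theta,Ah_\theta\rangle$.

### 2.2 Distributional Properties of Light Kernels

Put $v_\theta=\sqrt n\,h_\theta$. Let $Y_0$ be a mean-zero Gaussian process indexed by centered functions, with covariance $\langle g,g'\rangle$. In the *Gaussian model* one observes $Y(g)=Y_0(g)+\langle g,v_\theta\rangle$, which we abbreviate to $Y=Y_0+v_\theta$. For a centered function $\ell$ and a centered kernel with spectral decomposition $A=\sum_r\lambda_r\phi_r\otimes\phi_r$, both square integrable, define

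$$V(\ell,A)=\frac1{\sqrt n}\sum_i\ell(X_i)+\frac1n\sum_{i<j}A(X_i,X_j),\qquad Q(\ell,A)=Y(\ell)+\frac12\sum_r\lambda_r\{Y(\phi_r)^2-1\}.$$

Showing the process in brackets, we have

$$Q(\ell,A)[Y+v]=Q(\ell,A)[Y]+\langle\ell,v\rangle+Y(Av)+\tfrac12\langle v,Av\rangle.\tag{5}$$

Distances between laws are measured in the bounded Lipschitz metric unless stated otherwise.

*Lemma 1.* Assume (C1) and (C2), and let $\sigma=\|\ell\|+\|A\|$.

(a) $E_WE_\theta|V|+E_WE_\theta|Q|\le C\sigma$.

(b) If $\sigma>0$, then $E_W\sup_tP_\theta(|Q-t|\le\eta\sigma)\le C\eta^{1/2}$ for all $\eta>0$.

(c) If $\sigma=O(1)$ and $\|A\|_{\rm op}\to0$, the law of $Q$ is within $o_W(1)$ of the normal law with mean $\langle\ell,v_\theta\rangle+\langle v_\theta,Av_\theta\rangle/2$ and variance $\|\ell\|^2+\|A\|^2/2$.

*Proof.* By (5), $Q$ has the mean given in (c) and variance $\sigma_\theta^2=\|\ell+Av_\theta\|^2+\|A\|^2/2$. The mean of $V$ is the same, except for a factor $(n-1)/n$ in its second term. By the Hoeffding decomposition, the variance of $V$ is at most $C(\sigma^2+\|Av_\theta\|^2)$. Thus (a) follows from (2)–(4).

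A polynomial $q$ of degree at most two in Gaussian variables satisfies $P\{|q|\le\eta(Eq^2)^{1/2}\}\le C\eta^{1/2}$ if it is not identically zero (Carbery and Wright 2001). This bound passes to $L^2$ limits. Since $\sigma\le3(1+\|Av_\theta\|/\|A\|)\sigma_\theta$, with $0/0=0$, part (b) follows from (4).

In (c), $\|Av_\theta\|=o_W(1)$ by (4). For $k\ge3$, the $k$th null cumulant of $Q$ is $\frac12(k-1)!\operatorname{tr}A^k+\frac12k!\langle\ell,A^{k-2}\ell\rangle$, which tends to zero. □

*Definition 2.* A sequence of pairs $(\ell,A)$ is *light* if $\|\ell\|+\|A\|=O(1)$ and

$$n^{-1}\|\ell\|_4^4+n^{-2}\|A\|_4^4+n^{-1}\sup_x\|A(x,\cdot)\|^2\to0.$$

*Lemma 2.* Assume (C1) and (C2). If $(\ell,A)$ is light, the distance between the laws of $V(\ell,A)$ and $Q(\ell,A)$ under $\theta$ is $o_W(1)$.

More generally, let $(\ell_\xi,A)$ be light uniformly in an index $\xi$, and let $b_\xi\ge1$. Give $(\theta,\xi)$ a joint law with $\theta$-marginal $W$ and with density $L$ relative to a product $W\otimes\pi$ of probability measures. Suppose that $\|L\|_{L^2(W\otimes\pi)}\,\omega^{1/8}\to0$. Then the distance between the laws of $V(\ell_\xi,A/b_\xi)$ and $Q(\ell_\xi,A/b_\xi)$, computed with $(\theta,\xi)$ held fixed, tends to zero in probability.

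*Proof.* See Appendix A.1. □

### 2.3 Arbitrary Kernels

An arbitrary kernel is far from light. A few observations or pairs may dominate the sum, and they may do so on many different scales. The next theorem shows that these observations amount to randomization.

*Definition 3.* A *Gaussian quadratic test* rejects when $Q(\ell,A)>t$. Here $A$ is fixed, while $(\ell,t)$ may be drawn at random, independently of $Y$ and with a law free of $\theta$.

*Theorem 1.* Assume (C1) and (C2). For every sequence of kernel tests with power functions $\beta$, there are Gaussian quadratic tests with power functions $\gamma$ such that

$$\beta(0)-\gamma(0)\to0\qquad\text{and}\qquad E_W|\beta(\theta)-\gamma(\theta)|\to0.$$

*Proof.* See Appendices A.2 and A.3. □

## 3. TRUE POWER

Fix $0<\alpha<1$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests has *level* $\alpha$ if the upper limit of its sizes is at most $\alpha$.

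### 3.1 A Bound in the Gaussian Model

*Proposition 1.* Assume (C1) and (C2). Suppose that $v_\theta=\bar v+w_\theta$, where $\bar v$ is centered and free of $\theta$, $\|\bar v\|=O(1)$, and $\Sigma=E_W[w_\theta\otimes w_\theta]$ satisfies $\|\Sigma\|_{\rm op}\to0$. For every level $\alpha$ sequence of kernel tests, there are centered nonnegative definite kernels $A$ with $\|A\|\le1$ such that

$$\beta(\theta)\le\Phi\Big(\big\{\|\bar v\|^2+\tfrac12\langle w_\theta,Aw_\theta\rangle^2\big\}^{1/2}-z_\alpha\Big)+o_W(1).$$

*Proof.* By Theorem 1 it suffices to consider a Gaussian quadratic test $Q(\ell,A_0)>t$, scaled so that $\|A_0\|\in\{0,1\}$. Condition on $(\ell,t)$, in which all estimates below are uniform. Put $\sigma=\|\ell\|+\|A_0\|$. If $\sigma=0$, the approximations below are exact.

Let $\zeta=\|\Sigma\|_{\rm op}^{1/2}+1/n$. Write $A_0=A_1+A_2$, where $A_1$ carries the eigenvalues of modulus greater than $\zeta$. These moduli sum to at most $1/\zeta$, so $E_W|\langle w_\theta,A_1w_\theta\rangle|\le\|\Sigma\|_{\rm op}/\zeta\to0$. Apply (5) with $Y=Y_0+\bar v$ and $v=w_\theta$. The two terms linear in $w_\theta$ have mean square $O(\sigma^2\|\Sigma\|_{\rm op})$.

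Let $\mathcal P$ project onto the span of $\ell$, $\bar v$, and the range of $A_1$. Put $A_3=(I-\mathcal P)A_2(I-\mathcal P)$. Since $A_2\mathcal P$ has rank at most two, $\|A_2-A_3\|\le3\zeta$. The variable $Q(0,A_3)$ is unaffected by the shift $\bar v$ and is independent of $Q(\ell,A_1)$. By Lemma 1(c), it can be coupled within $o_P(1)$ to $\|A_2\|Z/\sqrt2$, where $Z$ is standard normal and independent of $\mathcal PY_0$. The test statistic is therefore

$$Q(\ell,A_1)[Y_0+\bar v]+\frac{\|A_2\|}{\sqrt2}(Z+\mu_\theta)+o_P(\sigma),\qquad\mu_\theta=\frac{\langle w_\theta,A_2w_\theta\rangle}{\sqrt2\,\|A_2\|},$$

with $\mu_\theta=0$ if $A_2=0$. Under the null the same representation holds with $\bar v=0$ and $\mu_\theta=0$. By Lemma 1(b), dropping the remainder changes the size by $o(1)$ and the power by $o(1)$ in $L^1(W)$.

What remains is a randomized test for a Gaussian shift of length $(\|\bar v\|^2+\mu_\theta^2)^{1/2}$, and $\mu_\theta$ does not depend on $(\ell,t)$. Apply the Neyman–Pearson lemma at each $\theta$. Finally, obtain $A$ from $A_2/\|A_2\|$ by replacing each eigenvalue with its modulus, and take $A=0$ if $A_2=0$. □

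### 3.2 The Exact Midpower Lemma

The surrogate analysis of LMR is intended for statistics that are nearly normal. For the kernel $B$ we express this by a third condition.

- **(C3)** $\tau\to\tau_0\in(0,\infty)$ and $\|B\|_{\rm op}/\|B\|\to0$.

For a weight $s\ge0$, the kernel $B_s$ is a multiple of the midpower kernel for the prior proportional to $s\,dW$. The *$B_s$ test* rejects when

$$\sum_{i<j}B_s(X_i,X_j)>z_\alpha\,n\|B_s\|/\sqrt2.$$

Call the family *balanced* if $\mathrm{NCI}_B(\theta)=\tau$ for all $\theta$. This holds if the family is *transitive*, meaning that a group of transformations preserves $G$ and $W$ and carries any alternative to any other. Both families in Example 1 are transitive. Let $\Psi_\alpha$ be the least concave majorant of $u\mapsto\Phi(\sqrt u-z_\alpha)$ on $[0,\infty)$.

*Theorem 2* (Exact Midpower Lemma). Assume (C1)–(C3).

(a) The $B$ test has limiting size $\alpha$ and power $\Phi(\mathrm{NCI}_B(\theta)-z_\alpha)+o_W(1)$.

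(b) For every level $\alpha$ sequence of kernel tests, there are weights $s=s_n\ge0$ such that (a) holds with $B_s$ in place of $B$, and

$$\beta(\theta)\le\Phi(\mathrm{NCI}_{B_s}(\theta)-z_\alpha)+o_W(1).$$

(c) If the family is balanced, every such sequence satisfies $\limsup E_W\beta(\theta)\le\Psi_\alpha(\tau_0^2)$. When $\alpha\ge\Phi(-2)$, this bound equals $\Phi(\tau_0-z_\alpha)$ and the $B$ test attains it.

*Proof.* Suppose that $0\le s\le c$ for a constant $c$. Then $\|nB_s\|_{\rm op}\le cn\|B\|_{\rm op}\to0$. The Cauchy–Schwarz inequality gives

$$\|B_s(x,\cdot)\|^2\le B_s(x,x)\|B_s\|_{\rm op}\le c^2\kappa^2\|B\|_{\rm op}.\tag{6}$$

Together with (1), this shows that $(0,nB_s)$ is light. If $n\|B_s\|$ stays away from zero, Lemmas 1(c) and 2 give the asserted size and power of the $B_s$ test. Taking $s=1$ proves (a).

For (b), take $A$ from Proposition 1 with $\bar v=0$, and put $\mu_\theta=\langle v_\theta,Av_\theta\rangle/\sqrt2\ge0$. Fix $\varepsilon>0$. Among symmetric square-integrable kernels, let $A'$ minimize the continuous, strongly convex functional

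$$\tfrac\varepsilon2\|A'\|^2+E_W\langle v_\theta,(A-A')v_\theta\rangle_+.$$

Comparison with $A$ shows that $\|A'\|\le1$ and that the second term is at most $\varepsilon/2$. The subgradients of $u\mapsto E_Wu_+$ on $L^1(W)$ take values in $[0,1]$. Hence the first-order condition reads $\varepsilon A'=nB_{s'}$ for some $0\le s'\le1$.

Since $\langle A',B\rangle\ge0$, there is $c'\in[0,1/(n\|B\|)]$ with $\|A'+c'nB\|=1$. The weight $s=s'/\varepsilon+c'$ is bounded uniformly in $n$ and has $n\|B_s\|=1$. Moreover $\mathrm{NCI}_{B_s}(\theta)\ge\langle v_\theta,A'v_\theta\rangle/\sqrt2$, so

$$E_W\{\mu_\theta-\mathrm{NCI}_{B_s}(\theta)\}_+\le\varepsilon.$$

Letting $\varepsilon$ decrease to zero sufficiently slowly proves (b).

For (c), let $R=\langle v_\theta,v_{\theta'}\rangle$, with $\theta,\theta'$ independent. Balance means that $E(R^2/2\mid\theta)=\tau^2$. Using $2\mu_\theta\mu_{\theta'}\le\mu_\theta^2+\mu_{\theta'}^2$, we obtain

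$$E_W\mu_\theta^2=\frac{\langle A,E_W[\mu_\theta v_\theta\otimes v_\theta]\rangle}{\sqrt2}\le\{E(\mu_\theta\mu_{\theta'}R^2/2)\}^{1/2}\le\tau(E_W\mu_\theta^2)^{1/2}.\tag{7}$$

Thus $E_W\mu_\theta^2\le\tau^2$. Since $\Psi_\alpha$ is nondecreasing, Jensen's inequality gives the bound.

The derivative of $\Phi(\sqrt u-z_\alpha)$ at $u=\mu^2$ is $\Phi'(\mu-z_\alpha)/(2\mu)$. Its logarithmic derivative in $\mu$ is $z_\alpha-\mu-1/\mu$. The function is therefore concave if and only if $z_\alpha\le2$. □

*Corollary 1.* Under (C1)–(C3), every level $\alpha$ sequence of kernel tests has $\limsup\inf_\theta\beta(\theta)\le\Phi(\tau_0-z_\alpha)$. For a transitive family, the $B$ test is asymptotically maximin among kernel tests at every level.

*Proof.* The index $\mathrm{NCI}_{B_s}$ in Theorem 2(b) is nonnegative and has mean at most $\tau$. It is therefore at most $\tau+\varepsilon$ with $W$-probability at least $\varepsilon/(\tau+\varepsilon)$. For a transitive family the power of the $B$ test is constant in $\theta$. □

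## 4. SAMPLE SIZE REQUIREMENTS

### 4.1 Bounded Likelihood Ratios

The next result holds at every sample size and uses neither (C2) nor (C3). For a balanced family, it says that the best kernel test needs a sample size of order exactly $1/\|B\|$.

*Theorem 3.* Given $\kappa$ and $\varepsilon>0$, there are constants $c_1,c_2>0$ such that the following statements hold for all $n\ge2$ and all problems with $f_\theta\le\kappa$.

(a) If $\tau\le c_1$, every kernel test has $E_W|\beta(\theta)-\beta(0)|\le\varepsilon$.

(b) If $\tau\ge c_2$ and the family is balanced, a test with kernel $B$ has size at most $\varepsilon$ and power at least $1-\varepsilon$ at every $\theta$.

*Proof.* If (a) fails, it fails along a sequence of problems with $\tau\to0$. Introducing the sign of $\beta(\theta)-\beta(0)$ and applying the Cauchy–Schwarz inequality under the null gives

$$E_W|\beta(\theta)-\beta(0)|\le\{E|(1+\langle h_\theta,h_{\theta'}\rangle)^n-1|\}^{1/2}.\tag{8}$$

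The inner product is bounded and has mean square $\|B\|^2\to0$. So (8) tends to zero along any subsequence on which $n$ is bounded, and we may assume $n\to\infty$. Since $\omega\le2\kappa^4\tau^2$, Theorem 1 applies. By (2)–(5), the shift $v_\theta$ changes $Q$ by at most $C\sigma(\tau^{1/2}+\tau)$ in mean. Lemma 1(b) now gives $E_W|\gamma(\theta)-\gamma(0)|\to0$, a contradiction.

For (b), the statistic $\sum_{i<j}B(X_i,X_j)$ has null mean zero and null variance $u=\binom n2\|B\|^2\ge\tau^2/2$. Under $\theta$ its mean is $u$. Because $\|Bh_\theta\|^2\le\|B\|_{\rm op}\langle h_\theta,Bh_\theta\rangle\le\|B\|^3$, its variance is at most $\kappa^2u+8\kappa u^{3/2}$. Reject above $u/2$ and use Chebyshev's inequality. □

### 4.2 Unbounded Likelihood Ratios

One might expect a vanishing index to rule out power in every problem. This is false, however slowly the bound in (C1) is allowed to grow.

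*Proposition 2.* For every sequence $\kappa_n\to\infty$, there are problems with $f_\theta\le\kappa_n$ and $\tau\to0$ in which a test with a nonnegative definite kernel has limiting size $\alpha$ and limiting average power $P(\chi_1^2>1+\sqrt2z_\alpha)$. This power is about $0.068$ at $\alpha=0.05$ and $0.020$ at $\alpha=0.001$.

*Proof.* Let $q\to\infty$ be a power of two with $q\le\min(\kappa_n,n)$, and put $m=q^{1/4}$. The sample space is $\mathbb F_q^3\cup\{*\}$, and every distribution gives mass $1-m/n$ to $*$. The null spreads the remaining mass uniformly. For $\theta=(t,b,c)$ uniform on $\mathbb F_q^3$, the alternative spreads it uniformly over

$$\{(x,y,z):z=t^2y+tx+bx^2+c\}.$$

Two of these surfaces share exactly $q$ points if $(t,b)\ne(t',b')$. Otherwise they are equal or disjoint. It follows that $f_\theta\le q$ and $2\tau^2=m^2(q-1)/q^2\to0$.

Let $e(u)=(-1)^{\operatorname{Tr}u}$, where Tr is the trace to $\mathbb F_2$. Then $e(u^2)=e(u)$. For two points of $\mathbb F_q^3$ with difference $(x,y,z)$, put $K_0=e(yz/x^2)$ if $x\ne0$, and $K_0=0$ otherwise. Under the uniform law, its eigenvalue at frequency $(k_1,k_2,k_3)$ is

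$$q^{-2}\sum_{x\ne0}e(k_1x+k_2k_3x^2)=q^{-1}1\{k_1^2=k_2k_3\}-q^{-2}.$$

Adding $q$ on the diagonal raises each eigenvalue by $q^{-2}$ and gives a nonnegative definite kernel $K$. Set $K=0$ when either argument is $*$.

The number of observations different from $*$ is $m(1+o_P(1))$. Their first coordinates are distinct with probability tending to one, and then $K=K_0$ on all their pairs. The kernel $K_0$ is bounded, its mean and operator norm are $O(1/q)$, and its mean square tends to one. Conditionally on the number of these observations, Lemmas 1(c) and 2 show that $(\sqrt2/m)\sum_{i<j}K(X_i,X_j)$ is asymptotically standard normal under the null.

On a surface, the difference of two points with $x\ne0$ satisfies

$$yz/x^2=(ty/x)^2+ty/x+by.$$

Hence $K(X_i,X_j)=e(by_i)e(by_j)$, where $y_i$ is the second coordinate of $X_i$. For $b\ne0$ these factors are independent random signs, so the same statistic converges to $(\chi_1^2-1)/\sqrt2$. □

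## 5. TESTING FOR MULTIVARIATE NORMALITY

We return to Example 1, with $F_*$ and $m$ fixed and $d\to\infty$. The *kernel envelope* is the supremum of $\limsup E_W\beta(\theta)$ over level $\alpha$ sequences of kernel tests.

### 5.1 Coordinate Alternatives

*Corollary 2.* Let $\chi^2$ be the chi-squared divergence of $F_*$ from $N(0,1)$, and suppose that $nm\chi^2/\sqrt{2d}\to\tau_0\in(0,\infty)$. For $\alpha\ge\Phi(-2)$, the kernel envelope is $\Phi(\tau_0-z_\alpha)$. When $m=1$, it is $\Psi_\alpha(\tau_0^2)$ for every $\alpha$.

*Proof.* Here $\langle h_\theta,h_{\theta'}\rangle=(1+\chi^2)^{|\theta\cap\theta'|}-1$. Its mean square is $\|B\|^2\sim m^2\chi^4/d$. As a kernel on $L^2(W)$, it has the same nonzero eigenvalues as $B$. It is nonnegative with constant row means $O(1/d)$, so $\|B\|_{\rm op}=O(1/d)$.

The centered variable $B(X_1,X_2)$ changes by $O(1/d)$ when one coordinate is changed. The bounded differences inequality gives $\|B\|_4^4=O(d^{-2})$. Thus (C1)–(C3) hold and Theorem 2 applies.

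For $m=1$ the $h_\theta$ are orthogonal, and $\mathrm{NCI}_{B_s}(\theta)=\tau s(\theta)/(E_Ws^2)^{1/2}$. Two-valued weights therefore give the squared index any limiting two-point law on $[0,\infty)$ with mean $\tau_0^2$. The supremum of the resulting average powers is $\Psi_\alpha(\tau_0^2)$. □

*Remark 1.* The cutoff in Theorem 2(c) is thus sharp. For every $\alpha<\Phi(-2)$, there is a $\tau_0$ at which a kernel that favors some coordinates beats $B$ in average power, although the problem is symmetric. If $z_\alpha>\sqrt{2\pi}$, as for $\alpha=0.005$, this happens at the midpower point $\tau_0=z_\alpha$ itself. Indeed, the tangent to $\Phi(\sqrt u-z_\alpha)$ at $u=z_\alpha^2$ is then negative at $u=0$, so it is not a majorant.

### 5.2 Hidden-Direction Alternatives

Expand $h_*=\sum_{k\ge p}a_kH_k$ in orthonormal Hermite polynomials, with $a_p\ne0$. Let $Z$ be standard normal and let $\bar h=E_Wh_\theta$. For even $p$, condition (C3) fails, and the optimal statistic below has a linear term that is not negligible.

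*Corollary 3.* If $na_p^2/d^{p/2}\to\lambda\in(0,\infty)$, then for every $\alpha$ the kernel envelope is

$$\Phi\Big(\big\{\lambda EZ^p+\tfrac12\lambda^2\operatorname{var}(Z^p)\big\}^{1/2}-z_\alpha\Big).$$

It is attained by the statistic $\sum_i\bar h(X_i)+\sum_{i<j}\{B(X_i,X_j)-\bar h(X_i)\bar h(X_j)\}$.

*Proof.* The variable $R=\langle v_\theta,v_{\theta'}\rangle=n\sum_ka_k^2(\theta^T\theta')^k$ converges in law, with all moments, to $\lambda Z^p$. In particular $\tau^2=ER^2/2$ is bounded.

Let $\Lambda$ be the Gram matrix of $x$ and $y$, divided by $d$. The pair $(\theta^Tx,\theta^Ty)$ is distributed as $\Lambda^{1/2}\sqrt d(\theta_1,\theta_2)^T$. This converges in total variation to $N(0,I_2)$ as $d\to\infty$ and $\Lambda\to I_2$. Given $\varepsilon>0$, it follows that $|B(x,y)|\le\varepsilon$ for large $d$ and $\Lambda$ in a fixed neighborhood of $I_2$. The complement has exponentially small null probability. Therefore $\omega\le2\varepsilon^2\tau^2+o(1)$, and (C2) holds.

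Take $\bar v=\sqrt n\,\bar h$ in Proposition 1. By symmetry,

$$\|\bar v\|^2=ER,\qquad w_\theta\perp\bar v,\qquad\langle w_\theta,w_{\theta'}\rangle=R_0:=R-ER,\qquad\|\Sigma\|^2=ER_0^2.$$

The eigenvalues of a rotation-invariant kernel on nonconstant spherical harmonics have multiplicity at least $d$. For $R_0$ and its pointwise square $R_0^2$, these eigenvalues are therefore $O(d^{-1/2})$. Since $R_0$ annihilates constants, $\|\Sigma\|_{\rm op}\to0$.

For $\|A\|\le1$, put $\mu_\theta=\langle w_\theta,Aw_\theta\rangle/\sqrt2$ and $\mu_\theta^\circ=\mu_\theta-E_W\mu_\theta$. As in (7),

$$\operatorname{var}_W\mu_\theta\le\{E(\mu_\theta^\circ\mu_{\theta'}^\circ R_0^2)\}^{1/2}=O(d^{-1/4})(\operatorname{var}_W\mu_\theta)^{1/2}.$$

Hence $|\mu_\theta|\le\|\Sigma\|/\sqrt2+o_W(1)$, and Proposition 1 gives the upper bound.

The proposed statistic is $V(\bar v,\Sigma)$. Jensen's inequality in (1) gives $\|\bar h\|_4^2\le\|B\|_4$, and the argument for (6) gives $\|\Sigma(x,\cdot)\|^2\le n\kappa^2\|\Sigma\|_{\rm op}$. So $(\bar v,\Sigma)$ is light, and Lemmas 1(c) and 2 apply. The variance of the normal approximation and its mean under each $\theta$ both equal $ER+ER_0^2/2$. □

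*Example 1,* continued. The asymmetric mixture has $p=3$ and $a_3^2=6a^6$. The symmetric mixture has $p=4$ and $a_4^2=a^8/6$. The respective envelopes are

$$\Phi\big(\sqrt{15/2}\,\lambda-z_\alpha\big)\qquad\text{and}\qquad\Phi\big(\sqrt{3\lambda+48\lambda^2}-z_\alpha\big),$$

at sample sizes of order $d^{3/2}$ and $d^2$.

*Remark 2.* Scanning the empirical distribution functions of all coordinates detects the coordinate alternatives with $O(\log d)$ observations. Scanning all half-spaces detects a hidden direction with $O(d)$. The Neyman–Pearson envelope is therefore one in Corollary 2, and in Corollary 3 for $p\ge3$.

For odd $p$, Diakonikolas et al. (2025) showed that power exceeds size by at most $0.11$ for thresholded low-degree polynomials when $n<d^{(1/4-c)(p-1)}$, for any fixed $c\in(0,1/4)$. Neither class of tests contains the other. Their polynomials may link many observations, whereas a kernel links two observations in an arbitrary way.

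## 6. CONCLUDING DISCUSSION

Under (C1)–(C3), the search for a good kernel reduces to the choice of a prior. Heavy tails, indefinite kernels, and nonnormal null distributions bring no asymptotic gain in power. For a balanced family at the 5% level, the prior one starts with is already the right one. At small levels it can pay to concentrate on part of the family.

The results have limits. The null hypothesis is simple, and the proof of Theorem 1 gives no useful rate of convergence. Proposition 2 shows that the bound on likelihood ratios cannot be removed from Theorem 3(a), but we do not know how far it can be weakened when (C2) is retained. Estimated parameters and kernels of higher order remain open.

## APPENDIX: PROOFS OF LEMMA 2 AND THEOREM 1

Several devices below are borrowed. The martingale argument follows Hall (1984). The decoupling step is that of Costello, Tao, and Vu (2006). Separate truncation of observations and pairs is familiar from Klass and Nowicki (2000) and Giné et al. (2001). Conditioning on influential variables parallels Diakonikolas, Kane, and Nelson (2010), and the Poisson step adapts the Palm comparison of Barbour and Brown (1992).

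### A.1 Proof of Lemma 2

Order the eigenvalues of $A$ by decreasing modulus. Passing to a subsequence, assume $\lambda_r\to\lambda_r^*$ for each $r$. If $\lambda_r^*\ne0$, then

$$\|\phi_r\|_\infty\le\sup_x\|A(x,\cdot)\|/|\lambda_r|=o(\sqrt n),$$

so $(\phi_r,\phi_r\otimes\phi_r)$ is light. Let $A^{(k)}$ collect the spectral terms with $r\le k$ and $\lambda_r^*\ne0$. If $k_n\to\infty$ slowly enough, then $A'=A-A^{(k_n)}$ is light, $\|A'\|_{\rm op}\to0$, and

$$\limsup_n\|A^{(k_n)}-A^{(k)}\|^2\le\sum_{r>k}(\lambda_r^*)^2.$$

By Lemma 1(a), it suffices to treat $A^{(k)}+A'$ for fixed $k$.

Let $u,u'$ range over $\ell_\xi$ and the eigenfunctions in $A^{(k)}$. The functions $u$, $uu'$, and $x\mapsto\|A'(x,\cdot)\|^2$ have $L^1$ norms $O(1)$ and $L^2$ norms $O(\sqrt n)$. Their $L^{4/3}$ norms are therefore $O(n^{1/4})$. By (2), the Cauchy–Schwarz inequality, and the hypothesis on $L$, their inner products with $h_\theta$ tend to zero in probability. Applying (3) to the pointwise square of $A'$, and (4) to $A'$, we also obtain

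$$\iint A'(x,y)^2\,dF_\theta\,dF_\theta-\|A'\|^2\to0,\qquad\|A'v_\theta\|\to0$$

in probability. The variables $\langle\phi_r,v_\theta\rangle$ and $\langle v_\theta,A'v_\theta\rangle$ are tight. We may thus work along deterministic sequences $(\theta,\xi)$ on which all these errors vanish and the tight variables are bounded.

Consider the vector with components

$$V(u,0)-\langle u,v_\theta\rangle\quad\text{and}\quad V(0,A')-\tfrac12\langle v_\theta,A'v_\theta\rangle.\tag{A.1}$$

By the Hoeffding decomposition, any fixed linear combination of them equals $\sum_jD_j+o_P(1)$, where

$$D_j=n^{-1/2}g(X_j)+n^{-1}\sum_{i<j}H(X_i,X_j).$$

Here $g$ is an $F_\theta$-centered combination of the $u$'s, and $H$ is a multiple of the $F_\theta$-centered version of $A'$. In the rest of this paragraph, norms are taken under $F_\theta$. By (C1), $(g,H)$ is light and $\|H\|_{\rm op}\to0$. Put $\delta=n^{-1}\|H\|^2\sup_x\|H(x,\cdot)\|^2$. Then

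$$\sum_jED_j^4\le C(n^{-1}\|g\|_4^4+n^{-2}\|H\|_4^4+\delta)\to0.$$

The conditional variance of $\sqrt nD_j$ given the past is $\|g+n^{-1/2}\sum_{i<j}H(X_i,\cdot)\|^2$. Its variance is at most $C(\|Hg\|^2+\delta+\operatorname{tr}H^4)\to0$. So the martingale differences $D_j$ satisfy Lyapunov's condition, and their conditional variances sum to $\|g\|^2+\|H\|^2/2+o_P(1)$.

By the martingale central limit theorem, (A.1) is asymptotically a centered normal vector. Its first components have covariances $\langle u,u'\rangle$, and its last component is independent of them with variance $\|A'\|^2/2$. By the proof of Lemma 1(c), the same holds with $Q$ in place of $V$. Finally,

$$2V(0,\phi_r\otimes\phi_r)=V(\phi_r,0)^2-n^{-1}\sum_i\phi_r(X_i)^2=V(\phi_r,0)^2-1+o_P(1).$$

The continuous mapping theorem completes the proof. The common shift $\langle\ell_\xi,v_\theta\rangle$ need not be bounded, because the metric is translation invariant. □

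### A.2 Choosing a Scale

Write $N(x)=\min(1,x^2)$. For independent variables $U_i$ with independent copies $U_i'$, Esseen's (1968) inequality states that

$$\sup_tP\Big(\Big|\sum_iU_i-t\Big|\le1\Big)\le C_0\Big\{\sum_iEN(U_i-U_i')\Big\}^{-1/2},\tag{A.2}$$

with $C_0$ absolute. For symmetric summands, $EN(U_i-U_i')\ge EN(U_i)/2$. For a compound Poisson variable with Lévy measure $\nu$, division into many independent summands gives the bound $C_0(\int N\,d\nu)^{-1/2}$.

*Lemma A.1.* For each $\varepsilon>0$ there is an $M$ with the following property. Let $n\ge M$, and let $T=\sum_{i<j}K(X_i,X_j)$ satisfy $P_0(T=0)=0$. After multiplying $K$ by a suitable positive constant, we have $P_0(|T|\le1)\le\varepsilon$, and there are a set $S_0$ and a function $u$ such that $\tilde K(x,y)=K(x,y)-u(x)-u(y)$ satisfies

$$nG(S_0)\le M,\qquad n^2\iint_{S_0^c\times S_0^c}N(\tilde K)\,dG\,dG\le M.$$

*Proof.* Fix a large integer $k$, and let $m=\lfloor n/(2k)\rfloor$. For pairs $z=(x,x')$ and $z'=(y,y')$, put

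$$\Delta(z,z')=K(x,y)-K(x',y)-K(x,y')+K(x',y').$$

Let $\mathbf Z=(Z_1,\dots,Z_m)$ and $\mathbf Z'$ be independent samples from $G\otimes G$. Put $D=D(\mathbf Z,\mathbf Z')=\sum_{i,j}\Delta(Z_i,Z_j')$. If $P(D\ne0)\le1/64$, scale $K$ up until $P_0(|T|\le1)\le\varepsilon$. Otherwise scale it so that

$$P(|D|>1/2)\le1/64\le P(|D|\ge1/2).$$

In the second case, take two disjoint groups of $km$ observations and independent copies of both. Two applications of the Cauchy–Schwarz inequality show that all four resulting values of $T$ lie in $[-1,1]$ with probability at least $P_0(|T|\le1)^4$. Taking their alternating sum gives

$$P_0(|T|\le1)^4\le P\Big(\Big|\sum_{a\le k}H(\mathbf Z_a)\Big|\le4\Big),\qquad H(\mathbf z)=\sum_{b\le k}D(\mathbf z,\mathbf Z_b'),$$

where all blocks are independent.

The set of $\mathbf z$ with $P(|D(\mathbf z,\mathbf Z')|\ge1/2)\ge1/128$ has probability at least $1/128$. For such $\mathbf z$, the terms of $H(\mathbf z)$ are independent and symmetric, so (A.2) gives $P(|H(\mathbf z)|\le1)\le Ck^{-1/2}$. By Markov's inequality, outside an event of probability $Ck^{-1/2}$, the conditional probability of $|H(\mathbf Z_1)|>1$ given the primed blocks is at least $1/256$. Given those blocks, the $H(\mathbf Z_a)$ are independent and symmetric. A second use of (A.2) gives $P_0(|T|\le1)^4\le Ck^{-1/2}$. Choose $k$ to make this at most $\varepsilon^4$.

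In both cases $P(|D|>1/2)\le1/64$. Swapping the members of a pair changes the sign of a row or column of the array $\Delta_{ij}=\Delta(Z_i,Z_j')$. The fourth moment of a bilinear form in random signs is at most nine times its squared variance. The Paley–Zygmund inequality therefore gives

$$P\Big(\sum_{i,j}N(\Delta_{ij})>1\Big)\le P\Big(\sum_{i,j}\Delta_{ij}^2>1\Big)\le16P(|D|>1/2)\le\tfrac14.$$

Let $\mathcal B=\{z:mEN(\Delta(z,Z_1'))>8\}$. Given that $Z_i\in\mathcal B$, the row sum $\sum_jN(\Delta_{ij})$ exceeds one with probability at least $1/2$, by Chebyshev's inequality. Thus some $Z_i$ lies in $\mathcal B$ with probability at most $1/2$, and $(G\otimes G)(\mathcal B)\le1/m$. The sum of the $N(\Delta_{ij})$ with both arguments outside $\mathcal B$ has some mean $\mu$ and variance at most $17\mu$. Chebyshev's inequality forces $\mu\le100$.

By Markov's inequality we can choose $x_0,y_0$ such that

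$$S_0=\{x:(x,x_0)\in\mathcal B\text{ or }(x,y_0)\in\mathcal B\}$$

has $G(S_0)\le8/m$, and the integral of $N(\Delta((x,x_0),(y,y_0)))$ over $S_0^c\times S_0^c$ is at most $400/m^2$. Symmetrizing $\Delta((x,x_0),(y,y_0))$ in $x$ and $y$ gives a kernel $\tilde K$ of the required form. The inequality $N((a+b)/2)\le N(a)+N(b)$ finishes the proof. □

### A.3 Proof of Theorem 1

Include the null as an atom of $W$, and fix $\varepsilon>0$. Raise the critical value slightly to a point that is not an atom of the null distribution. Since $P_\theta\le\kappa^nP_0$, this can be done while changing every rejection probability by at most $1/n$. Absorb the critical value into $K$, so that the test rejects when $T>0$.

Apply Lemma A.1, enlarging $M$ so that $C_0(M-1)^{-1/2}\le\varepsilon$. Constants may now depend on $M$. Let $\rho=\rho_n\to0$ so slowly that

$$\exp(\rho^{-23})\,(\omega^{1/16}+n^{-1/2}+\delta_n)\to0.\tag{A.3}$$

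The sequence $\delta_n\to0$ is defined in Step 5 and does not depend on $\rho$.

Let $\mathcal P_\zeta$ project onto the eigenspaces of $nB$ with eigenvalues greater than $\zeta$. Since $\|nB\|\le C$,

$$\operatorname{rank}\mathcal P_\zeta\le C\zeta^{-2},\qquad E_W\|\mathcal P_\zeta v_\theta\|^2\le C/\zeta,\qquad E_W\langle g,v_\theta-\mathcal P_\zeta v_\theta\rangle^2\le\zeta\|g\|^2.\tag{A.4}$$

*Step 1: Decomposition.* Let $S$ consist of $S_0$ and all $x$ with $n\int_{S_0^c}N(\tilde K(x,y))\,dG(y)>\rho^{22}$. Then $nG(S)\le C\rho^{-22}$. The functions in this step are defined on $S^c$ and extended by zero. Centering is under $G(\cdot\mid S^c)$, which makes the extensions $G$-centered.

Put $K^\sharp=\tilde K\,1\{|\tilde K|>\rho\}$ and $\mathcal E=\{K^\sharp\ne0\}$, with sections $\mathcal E_x$. Let $A/n$ be the centered version of $\tilde K-K^\sharp$. The centering terms are uniformly $O(\rho^{11}n^{-1/2})$, and

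$$\|A\|\le C,\qquad\|A\|_\infty\le Cn\rho,\qquad\sup_x\|A(x,\cdot)\|\le C\sqrt n\rho^{11},$$

$$n^2(G\otimes G)(\mathcal E)\le C\rho^{-2},\qquad\sup_xnG(\mathcal E_x)\le\rho^{20}.$$

Let $\xi$ record the indices and values of the observations in $S$. Then $T$ equals a function of $\xi$ plus

$$\sum_ig_\xi(X_i)+\sum_{i<j}(A/n+K^\sharp)(X_i,X_j),$$

where $g_\xi$ can be taken to have median zero under $G(\cdot\mid S^c)$. Let $b_\xi$ be the least $b\ge1$ with $n\int N(g_\xi/b)\,dG\le M$. Equality holds if $b_\xi>1$.

Put $g_\xi^\sharp=(g_\xi/b_\xi)1\{|g_\xi|>\rho^3b_\xi\}$. Let $\ell_\xi/\sqrt n$ be the centered version of $g_\xi/b_\xi-g_\xi^\sharp$. Its centering constant is $O(n^{-1/2})$, and

$$\|\ell_\xi\|\le C,\qquad\|\ell_\xi\|_\infty\le C\sqrt n\rho^3,\qquad nG(g_\xi^\sharp\ne0)\le C\rho^{-6}.$$

Thus $(\ell_\xi,A)$ is light uniformly in $\xi$. For a suitable $c_\xi$,

$$T/b_\xi=\Gamma_\xi:=c_\xi+V(\ell_\xi,A/b_\xi)+\sum_IJ_I,$$

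where $J_{\{i\}}=g_\xi^\sharp(X_i)$ and $J_{\{i,j\}}=K^\sharp(X_i,X_j)/b_\xi$.

With $\xi$ held fixed, $\Gamma_\xi$ can be evaluated on a fresh sample from $F_\theta$. For that sample, let $\nu_{\xi,\theta}=\sum_IP_\theta(J_I\in\cdot\,,\,J_I\ne0)$. This measure has mass at most $C\rho^{-6}$. Let $\pi$ be the null law of $\xi$, and define

$$\tilde T=c_\xi+Q(\ell_\xi,A/b_\xi)+\Pi_\xi.$$

Here $\xi\sim\pi$, the variable $\Pi_\xi$ is compound Poisson with Lévy measure $\nu_{\xi,0}$ given $\xi$, and $(\xi,\Pi_\xi)$ is independent of $Y$. Multiplying by $b_\xi$ shows that $\{\tilde T>0\}$ is a Gaussian quadratic test. Let $\gamma$ be its power function.

Steps 2–5 prove that

$$E_W\big|E_\theta\psi_\xi(T/b_\xi)-E_\theta\psi_\xi(\tilde T)\big|\to0\tag{A.5}$$

whenever the functions $\psi_\xi:\mathbb R\to[0,1]$ have uniformly bounded Lipschitz constants and total variations. Constants in those steps may depend on these bounds.

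*Step 2: A fresh sample.* For at most $n$ independent observations from $F_\theta$, or from $F_\theta(\cdot\mid S^c)$, the mean and variance give

$$E\Big|n^{-1}\sum_iA(x,X_i)\Big|\le Cn^{-1/2}\{\|A(x,\cdot)\|+|Av_\theta(x)|\}.\tag{A.6}$$

A given observation enters a nonzero $J_I$ with probability at most $C\rho^{-6}/n$. Hence, uniformly in $\xi$, the sum $D$ of all terms of $\Gamma_\xi$ involving that observation satisfies

$$E\min(1,|D|)\le Cn^{-1/2}(1+\|Av_\theta\|).\tag{A.7}$$

For fixed $\xi$, the value of $\Gamma_\xi$ depends only on the observations outside $S$. In the original sample given $\xi$, and also in a fresh sample, these are independent draws from $F_\theta(\cdot\mid S^c)$. Their numbers differ by at most $C\rho^{-22}$ in expectation. Take them from one common sequence and apply (A.7). Passing to the fresh sample then costs at most $C\rho^{-22}n^{-1/2}$ in (A.5).

*Step 3: Poisson approximation.* Fix $(\theta,\xi)$ and use the fresh sample. For $0\le s\le1$, form $\Gamma^s$ by keeping each $J_I$ independently with probability $s$, and adding an independent compound Poisson variable with Lévy measure $(1-s)\nu_{\xi,\theta}$. Let $\Gamma^s_{-I}$ omit the term $J_I$, and let $J_I'$ be an independent copy of $J_I$. With $\partial(y,z)=\psi_\xi(y+z)-\psi_\xi(y)$,

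$$\frac d{ds}E\psi_\xi(\Gamma^s)=\sum_IE\{\partial(\Gamma_{-I}^s,J_I)-\partial(\Gamma^s,J_I')\}.$$

Let $U_I$ be $\Gamma^s$ with every term involving an observation in $I$ deleted. By independence, $E\partial(U_I,J_I)=E\partial(U_I,J_I')$. Also,

$$|\partial(y,z)-\partial(y',z)|\le C\,1\{z\ne0\}\min(1,|y-y'|).$$

By (A.7), replacing $\Gamma^s$ with $U_I$ costs at most $C\rho^{-6}n^{-1/2}(1+\|Av_\theta\|)$ in total. Replacing $\Gamma^s_{-I}$ with $U_I$ on the event $J_I\ne0$ deletes three kinds of terms.

- Terms of $V$ involving only observations in $I$ are $O(n^{-1/2})$ for a singleton and $O(\rho^3)$ for a pair. This uses the fact that each truncated function vanishes, before centering, wherever its large part is nonzero. The total cost is at most $C(\rho^{-6}n^{-1/2}+\rho^{-2}\rho^3)\le C\rho$.

- Other nonzero terms $J_{I'}$ may overlap $I$. The expected number of such pairs $(I,I')$ is at most $C\rho^{-6}\rho^{20}$.

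- Terms of $V$ may link $I$ to the other observations. Put $e(x)=1\{g_\xi^\sharp(x)\ne0\}+nG(\mathcal E_x)$, so that $0\le e\le2$ and $n\int e\,dG\le C\rho^{-6}$. By (A.6) and the Cauchy–Schwarz inequality, their cost is at most
$$Cn\int e\,\{\rho^{11}+n^{-1/2}|Av_\theta|\}\,dG\le C\rho^5(1+\|\mathcal P_\zeta v_\theta\|)+C\rho^{-3}\|A(v_\theta-\mathcal P_\zeta v_\theta)\|.$$
With $\zeta=\rho^8$, this has $W$-mean $O(\rho)$ by (A.4).

None of the final bounds depends on $\xi$. We may therefore replace $\sum_IJ_I$ by a compound Poisson variable with Lévy measure $\nu_{\xi,\theta}$, independent of $V$ given $(\theta,\xi)$.

*Step 4: The Lévy measure and the light part.* Let $L_\theta(\xi)$ be the likelihood ratio of $\xi$. Direct calculation gives

$$\int L_\theta L_{\theta'}\,d\pi=(1+r_{\theta\theta'})^n,\qquad r_{\theta\theta'}=\int_Sh_\theta h_{\theta'}\,dG+\frac{\int_Sh_\theta\,dG\int_Sh_{\theta'}\,dG}{G(S^c)}.\tag{A.8}$$

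Since $n|r_{\theta\theta'}|\le C\rho^{-22}$, we have $\int L_\theta^2\,d\pi\le\exp(C\rho^{-22})$.

For fixed $\xi$ and a half-line $H$,

$$\nu_{\xi,\theta}(H)-\nu_{\xi,0}(H)=\langle g_H,h_\theta\rangle+\langle h_\theta,K_Hh_\theta\rangle,$$

where $0\le g_H\le ne$ and $0\le K_H\le n^21_{\mathcal E}$. By (2) and (3), the modulus of this difference has $W$-mean at most $C\rho^{-6}\omega^{1/8}$. It is also bounded by $C\rho^{-6}$. Its mean under the joint law $L_\theta(\xi)\,dW\,d\pi$ is thus at most $\exp(C\rho^{-22})\omega^{1/16}$, even if $H$ depends on $\xi$.

For each $\xi$, quantiles provide $O(\rho^{-7})$ open or closed half-lines such that every half-line differs from one of them by $\nu_{\xi,0}$-measure at most $\rho$. Since $\nu_{\xi,\theta}\le\kappa^2\nu_{\xi,0}$, (A.3) implies

$$\sup_H|\nu_{\xi,\theta}(H)-\nu_{\xi,0}(H)|\to0$$

in joint probability.

This supremum bounds the Kolmogorov distance between the two compound Poisson laws. Indeed, along the linear interpolation of their Lévy measures, the derivative of $P(\Pi\le t)$ is

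$$E\int\big(1\{\Pi+z\le t\}-1\{\Pi\le t\}\big)\,d(\nu_{\xi,\theta}-\nu_{\xi,0})(z),$$

and the integrand is plus or minus the indicator of a half-line. As $\psi_\xi$ has bounded variation, we may replace $\nu_{\xi,\theta}$ by $\nu_{\xi,0}$.

Lemma 2 now replaces $V$ by $Q$. Up to $o(1)$ in $L^1(W)$, we have shown that

$$E_\theta\psi_\xi(T/b_\xi)=\int\varphi(\xi,\theta)L_\theta(\xi)\,d\pi,\qquad\varphi(\xi,\theta)=E_\theta\{\psi_\xi(\tilde T)\mid\xi\}.$$

*Step 5: Removing $L_\theta$.* Let $0<\zeta<1$. In (5), replace $v_\theta$ by $\mathcal P_\zeta v_\theta$ in the two linear terms. By (A.4), this changes $\varphi$ by at most $C\sqrt\zeta$ in $L^2(W\otimes\pi)$. The result depends on $\theta$ only through $(\mathcal P_\zeta v_\theta,\langle v_\theta,Av_\theta\rangle)$, and is uniformly Lipschitz in that vector. The vector has dimension at most $C\zeta^{-2}$ and mean norm at most $C\zeta^{-1/2}$.

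Partition the ball of radius $\zeta^{-3/2}$ into cells of diameter at most $\sqrt\zeta$, and add its exterior as one more cell. Within $C\sqrt\zeta$ in $L^2(W\otimes\pi)$, we then have $\varphi(\xi,\theta)=\varphi_{j(\theta)}(\xi)$. There are at most $k(\zeta)$ functions $\varphi_j$, all with values in $[0,1]$, and $k(\zeta)$ does not depend on $n$ or $\rho$.

For each $j$, the argument for (8) together with (A.8) gives

$$E_W\Big|\int\varphi_j(L_\theta-1)\,d\pi\Big|\le\exp(C\rho^{-22})\{E\,n|r_{\theta\theta'}|\}^{1/2}.$$

The second term of $nr_{\theta\theta'}$ is $O(\rho^{-44}/n)$. The first has mean square $n^2\iint_{S\times S}B(x,y)^2\,dG\,dG\le\omega^{1/2}nG(S)$. Summing over $j$ and optimizing over $\zeta$, we obtain

$$E_W\Big|\int\varphi(\xi,\theta)(L_\theta-1)\,d\pi\Big|\le C\exp(C\rho^{-22})\,\delta_n,$$

where

$$\delta_n=\inf_{0<\zeta<1}\{\sqrt\zeta+k(\zeta)(\omega^{1/4}+n^{-1})^{1/2}\}\to0.$$

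By (A.3), this proves (A.5).

*Step 6: Removing the smoothing.* Let $0<\eta<1/4$. Bracket the indicator of $(0,\infty)$ between two Lipschitz ramps that agree outside $[-\eta,\eta]$. Then (A.5) gives

$$\limsup E_W|\beta-\gamma|\le\limsup E_WP_\theta(|\tilde T|\le\eta).$$

Put $\sigma_\xi=\|\ell_\xi\|+\|A\|/b_\xi$. By Lemma 1(b), the event $\sigma_\xi\ge\sqrt\eta$ contributes at most $C\eta^{1/4}$. By Lemma 1(a), the event that $\sigma_\xi<\sqrt\eta$ and $|Q|>1/4$ contributes at most $C\sqrt\eta$. It remains to bound

$$P(\sigma_\xi<\sqrt\eta,\ |c_\xi+\Pi_\xi|\le1/2),$$

which does not depend on $\theta$.

Consider first $b_\xi>1$. A variable with median zero has second moment at most twice its variance. Hence $n\|g_\xi/b_\xi-g_\xi^\sharp\|^2\le2\|\ell_\xi\|^2\le1$, and $\int N\,d\nu_{\xi,0}\ge M-1$. By (A.2), this case contributes at most $\varepsilon$.

For $b_\xi=1$, apply (A.5) at the null. Take $\psi_\xi$ to be $1\{b_\xi=1\}$ times a trapezoid that equals one on $[-3/4,3/4]$ and vanishes outside $[-1,1]$. This case contributes at most $P_0(|T|\le1)+C\sqrt\eta+o(1)$.

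Letting $\eta\to0$ gives $\limsup E_W|\beta-\gamma|\le2\varepsilon$. A diagonal choice $\varepsilon=\varepsilon_n\to0$ completes the proof. □
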